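# Best-case generalization of extreme learning machine with uniformly ergodic Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an extreme learning machine (ELM) with $n$ nodes and $m$ samples from a uniformly ergodic Markov chain (u.e.M.c.), Yuan et al. obtained the classification rate $\sqrt{n\log m/m}$, as for independent samples. We ask how much a favourable chain can gain. For every distribution with a nonzero regression function $f_\rho$, we construct a u.e.M.c. that depends on this distribution only. Suppose that the inputs are uniform, $f_\rho$ is $s$-Hölder with $s\le1$, and $\int|f_\rho|$ is bounded below. With suitably tuned hard-limit nodes ($d=1$) or periodic radial nodes (any $d$), the chain gives an excess misclassification risk of order $n/m$. Up to a logarithm, this is $m^{-s/(s+d)}$, while no learner can beat $m^{-s/(2s+d)}$ with independent samples. For unregularized hard-limit nodes and $n\le m/\log m$, we prove a matching lower bound over all chains with given ergodicity constants. The least squares risk behaves differently. For nonatomic inputs and localized hidden layers, every fixed chain asymptotically retains at least the fraction $|f_\rho(x)|$ of the noise variance at $x$, and our chain attains this fraction.

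**Keywords:** Generalization ability; Extreme learning machine; Uniformly ergodic Markov chain; Lower bound

## 1. Introduction

An ELM draws its hidden nodes at random and fits the output weights by least squares [8]. Its generalization with independent and identically distributed (i.i.d.) samples is studied in [11]. Yuan et al. [19] treated binary classification with u.e.M.c. samples. They bounded the excess least squares risk and then applied the comparison inequality of [20]. Apart from the approximation error and factors depending on the chain and the regularization, their two rates are $n\log m/m$ and $\sqrt{n\log m/m}$. Their experiments suggest that Markov sampling can even improve on independent sampling. This raises the question of how much the best chain can gain when its stationary distribution is the test distribution.

The upper bounds for dependent samples in [5,10,17,21] aim to recover the i.i.d. rates. The lower bounds in [3,15] select a slowly mixing chain, so they do not restrict a favourable one. Thinning can improve on independent subsampling [6], but it coordinates the whole sample, whereas a u.e.M.c. forgets its past geometrically fast.

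We show that the question has different answers for the two risks.

- **Misclassification risk.** One explicit chain gives an estimation term $n/m$ for unregularized hidden layers that span piecewise constant functions (Theorem 1). Theorem 2 extends this to regularized layers with moderate leverage, at the price of a logarithm and an oscillation term. On the Hölder classes of Section 4, the chain beats the i.i.d. minimax rate of [1,18] by a power of $m$, with no margin condition. For unregularized hard-limit nodes and $n\le m/\log m$, it is optimal in order among all chains with given ergodicity constants (Theorem 4).
- **Least squares risk.** For nonatomic inputs and localized hidden layers, the smallest asymptotic noise variance over all fixed chains is exactly $|f_\rho|(1-f_\rho^2)$, against $1-f_\rho^2$ for i.i.d. samples (Theorem 3).

The factor $|f_\rho|$ connects the two answers. It changes the integrated variance only by a constant, but it vanishes at the decision boundary. The chain is built from $f_\rho$, so it is an extremal example within the model of [19] and not a sampler for an unknown distribution.

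Several ingredients have precedents. The construction uses antithetic variates [7], and the factor $|f_\rho|$ is also the gain of the two-state Metropolis rule [13]. Local smoothers are known to ignore weak dependence when joint densities exist [14], an assumption that we do not make. A variance lower bound in terms of holding probabilities is given in [4]. Our Lemma 3 also covers returns to an input with the opposite label, which are the source of the gain.

Section 2 fixes the notation. Section 3 constructs the chain and proves the general bounds. Section 4 evaluates them for two activation functions, and Section 5 concludes.

## 2. Preliminaries

Let $X$ be a compact metric space and let $\rho$ be a distribution on $Z=X\times\{-1,1\}$. Its input marginal is $\rho_X$ and its regression function is $f_\rho(x)=E(y|x)$. Integrals over $X$ and the norm $\|\cdot\|_\rho$ refer to $\rho_X$. As in [19], $\operatorname{sign}0=1$ and $f_c=\operatorname{sign}f_\rho$. The excess misclassification risk of $\operatorname{sign}f$ is
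$$\operatorname{ex}(f)=\int|f_\rho|\,1\{\operatorname{sign}f\ne f_c\}.\tag{1}$$

Let $\Phi(x)=(\phi(\alpha_i,x))_{i\le n}$ be a bounded hidden layer and let $\mathcal M_n=\{\beta^T\Phi:\beta\in\mathbb R^n\}$. Given samples $z_i=(x_i,y_i)$, ELM returns $f_{\mathbf z,\lambda}=\beta_{\mathbf z}^T\Phi$, where
$$\beta_{\mathbf z}=\arg\min_\beta\Big\{\frac1m\sum_{i=1}^m(y_i-\beta^T\Phi(x_i))^2+\lambda|\beta|^2\Big\}.$$
For $\lambda=0$ we take the Moore–Penrose solution.

For $\lambda>0$, put $\Sigma=\int\Phi\Phi^T$ and
$$K(x,x')=\Phi(x)^T(\Sigma+\lambda)^{-1}\Phi(x'),\qquad G(x,x')=\int K(x,u)K(u,x')\,d\rho_X(u).$$
The integral operator $T$ with kernel $K$ satisfies $0\preceq T\preceq I$. The population solution and its error are
$$f_\lambda=Tf_\rho=\beta_\lambda^T\Phi,\qquad \Delta=\|f_\lambda-f_\rho\|_\rho\le1.$$
Thus $\Delta^2$ is at most the regularized approximation error used in [19]. Let $N\ge1$ be an upper bound for the leverage $\sup_xK(x,x)$. Then $G(x,x)\le K(x,x)\le N$.

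**Definition 1.** A u.e.M.c. for $\rho$, with constants $\gamma<\infty$ and $0<\tau<1$, is a stationary Markov chain on $Z$ with marginal $\rho$ such that
$$\sup_A|P^k(z,A)-\rho(A)|\le\gamma\tau^k\qquad(z\in Z,\ k\ge1).$$

The chain is always independent of the hidden nodes. Constants $c,C>0$ may change from line to line. We use two known inequalities.

**Lemma 1.** *(a) (Ibragimov [9], applied to each coordinate.) Let $g$ be a centered, square integrable function from $Z$ to a separable Hilbert space. For a u.e.M.c.,*
$$|E\langle g(z_1),g(z_{1+k})\rangle|\le2\sqrt{\gamma\tau^k}\,E\|g\|^2 .$$
*Hence $E\|\sum_{i\le m}g(z_i)\|^2\le CmE\|g\|^2$, where $C$ depends only on $\gamma,\tau$.*

*(b) (Bernstein's inequality with intrinsic dimension, [16, Theorem 7.7.1] and [12].) Let $u_1,\dots,u_l$ be i.i.d. vectors in a separable Hilbert space with $\|u_i\|^2\le N$, $N\ge1$ and $E\,u_1\otimes u_1\preceq I$. With an absolute constant $C$, for $0<t\le1/2$,*
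$$\operatorname{Prob}\Big\{\Big\|\frac1l\sum_iu_i\otimes u_i-E\,u_1\otimes u_1\Big\|>t\Big\}\le CNe^{-lt^2/(3N)}.$$

## 3. Generalization bounds

In this section the hidden layer is fixed, and expectations refer to the samples. Put
$$\eta=\frac{1+f_\rho}2,\qquad w=\frac{1-|f_\rho|}2,\qquad\theta=\int|f_\rho|,\qquad q=\frac{1+\theta}2 .$$
Define a probability measure $\nu$ on $Z$ by
$$\nu(dx,1)=q^{-1}\eta\,d\rho_X,\qquad\nu(dx,-1)=q^{-1}(1-\eta-w)\,d\rho_X .$$

**Table 1.** The pairing chain.

| Step | Action |
|---|---|
| 1 | Draw $z_1$ from $\rho$. |
| 2 | If $z_i=(x,1)$, set $z_{i+1}=(x,-1)$ with probability $\min\{1,(1-\eta(x))/\eta(x)\}$. |
| 3 | If $z_i$ has label $-1$, or the move in Step 2 was not made, *restart*: draw $z_{i+1}$ from $\nu$. |
| 4 | Repeat Steps 2 and 3 until there are $m$ samples. |

The restarts divide the path into i.i.d. blocks. A block is either a *pair* $(x,1),(x,-1)$, with law $q^{-1}w\,d\rho_X$, or a *singleton* $(x,f_c(x))$, with law $q^{-1}|f_\rho|\,d\rho_X$. We regard $z_1$ as the start of a block with probability $q$, and as the second member of a pair otherwise.

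**Proposition 1.** *The pairing chain is stationary with marginal $\rho$, and $P^2(z,\cdot)\ge\theta\nu$ for all $z$. If $\theta>0$, it is a u.e.M.c. with*
$$\sup_A|P^k(z,A)-\rho(A)|\le(1-\theta)^{\lfloor k/2\rfloor}.$$

**Proof.** Started from $\rho$, Step 2 carries the mass $w\,d\rho_X$ to the label $-1$. A restart has probability $1-\int w=q$ and contributes $q\nu$. The two contributions add up to $\rho$.

From any state, a move of Step 2 is followed by a restart. A restart is followed by another restart with probability $\theta/q\ge\theta$. This proves the minorization, and Doeblin's coupling gives the last assertion. ∎

**Lemma 2.** *For bounded $g:Z\to\mathbb R$, let*
$$V(g)=\int\Big[w(x)\big(g(x,1)+g(x,-1)\big)^2+|f_\rho(x)|\,g(x,f_c(x))^2\Big]d\rho_X .$$
*The pairing chain satisfies*
$$\operatorname{Var}\sum_{i=1}^mg(z_i)\le18\,mV(g)+8\int g^2d\rho .$$

**Proof.** For a block $B$, let $g(B)$ be the sum of $g$ over $B$. Then $qEg(B)=\int g\,d\rho$ and $qEg(B)^2=V(g)$. Put $\bar g=g-\int g\,d\rho$. Since a block has at most two members,
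$$E\bar g(B)=0,\qquad E\bar g(B)^2\le9Eg(B)^2 .$$

Let $J$ be the number of blocks that start at the times $1,\dots,m$, so that $EJ=mq$. The event $\{j\le J\}$ is determined before the $j$th block is drawn. Hence
$$E\Big(\sum_{j\le J}\bar g(B_j)\Big)^2=mq\,E\bar g(B)^2\le9mV(g).$$
This sum differs from $\sum_{i\le m}\bar g(z_i)$ by at most $|\bar g(z_1)|+|\bar g(z_{m+1})|$, whose second moment is at most $4\int g^2d\rho$. ∎

Call a hidden layer *cellular* if $\mathcal M_n$ is spanned by the indicators of at most $n$ disjoint sets, its cells. Hard-limit nodes on an interval are cellular. So is any layer that can interpolate arbitrary values on a finite input space, as in [8].

**Theorem 1.** *For every $\rho$ and every cellular hidden layer, the pairing chain gives*
$$E\operatorname{ex}(f_{\mathbf z,0})\le2\inf_{f\in\mathcal M_n}\operatorname{ex}(f)+\frac{57n}m .$$

**Proof.** Outside the cells, all functions in $\mathcal M_n$ vanish and have the same cost in (1). Fix a cell $A$. Let $a\ge a'$ be the two numbers $\int_A(f_\rho)_+$ and $\int_A(f_\rho)_-$. The better sign on $A$ costs $a'$ and the other sign costs $a$. If $a\le2a'$, the cost is at most $2a'$.

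Otherwise put $\delta=a-a'$, $g=y1_A(x)$ and $S=\sum_ig(z_i)$. Then $|ES|=m\delta$ and $V(g)=a+a'\le3\delta$. On an occupied cell, $f_{\mathbf z,0}$ is the average label. It therefore has the better sign whenever $|S-ES|<m\delta$. By Lemma 2, the expected cost is at most
$$a'+\delta\min\Big\{1,\frac{54m\delta+8}{(m\delta)^2}\Big\}\le a'+\frac{57}m ,$$
as one sees by treating $m\delta\le3$ and $m\delta>3$ separately. Sum over the cells. ∎

For a general activation function we need an error decomposition. For $\lambda>0$, put $g_x(x',y)=K(x,x')(y-f_\lambda(x'))$ and define $U$ and $W$ by
$$U(x)=\frac1m\sum_{i=1}^mg_x(z_i)-\int g_x\,d\rho,\qquad f_{\mathbf z,\lambda}=f_\lambda+U+W.\tag{2}$$

**Proposition 2.** *For every u.e.M.c.,*
$$E\|U\|_\rho^2\le CN/m,\qquad\|W\|_\rho\le4N(1+\|\Sigma\|/\lambda).$$
*For each $a\ge1$ there is $C_a$ with the following property. If $m\ge2$ and $t=C_a\sqrt{N/m}\,\log m\le1/2$, then some event $\Omega$ satisfies*
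$$\operatorname{Prob}(\Omega^c)\le m^{-a},\qquad E\big[\|W\|_\rho^21_\Omega\big]\le Ct^2N/m .$$
*The constants depend only on $\gamma,\tau,a$.*

**Proof.** Let $\Psi=(\Sigma+\lambda)^{-1/2}\Phi$. Then $|\Psi|^2\le N$ and $\int\Psi\Psi^T\preceq I$. Let $\xi$ and $D$ be the centered sample averages of $(y-f_\lambda(x))\Psi(x)$ and $\Psi(x)\Psi(x)^T$. Since $\int(y-f_\lambda)\Phi\,d\rho=\lambda\beta_\lambda$, the normal equations give
$$f_{\mathbf z,\lambda}-f_\lambda=\Psi^T(I+D)^{-1}\xi,\qquad U=\Psi^T\xi .$$
Consequently,
$$\|U\|_\rho\le|\xi|,\qquad \|W\|_\rho\le\|(I+D)^{-1}-I\|\,|\xi| .$$

Comparing $f_\lambda$ with the zero function gives $\int(y-f_\lambda)^2d\rho\le1$. Thus $E|\xi|^2\le CN/m$ by Lemma 1(a). Also $|f_\lambda(x)|\le G(x,x)^{1/2}\le\sqrt N$, so $|\xi|\le4N$. The first two claims follow, because $0\preceq(I+D)^{-1}\preceq(1+\|\Sigma\|/\lambda)I$.

Let $\Omega=\{\|D\|\le t\}$. On this event, $\|W\|_\rho\le2t|\xi|$. Choose an integer $k\le C\log m$ with $m\gamma\tau^k\le m^{-a}/2$, and split the indices into residue classes modulo $k$. For large $C_a$, the condition $t\le1/2$ implies $k,N\le m$. Each class then has $l\ge m/(2k)$ members, and its law is within total variation $l\gamma\tau^k$ of $\rho^l$. The matrix $D$ is a convex combination of the corresponding matrices of the classes. Lemma 1(b) yields
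$$\operatorname{Prob}(\Omega^c)\le CkNe^{-mt^2/(6kN)}+m\gamma\tau^k\le m^{-a}$$
when $C_a$ is large enough. ∎

The following quantity measures the oscillation of $f_\rho$ at the resolution of the hidden layer:
$$\omega=\frac1N\iint K(x,x')^2\,|f_\rho(x)-f_\rho(x')| .$$

**Theorem 2.** *Let $\theta\ge\theta_0>0$. There are constants $c,C$, depending only on $\theta_0$, with the following property. For every hidden layer, $\lambda>0$ and $m\ge2$ with $N\log^2m\le cm$, the pairing chain gives*
$$E\operatorname{ex}(f_{\mathbf z,\lambda})\le3\Delta+\omega+\frac{CN\log m}m .$$

**Proof.** Write $b=f_\lambda-f_\rho$. A wrong sign at $x$ requires $|f_\rho|\le|U|+|b+W|$ there. Hence
$$|f_\rho|1\{\operatorname{sign}f_{\mathbf z,\lambda}\ne f_c\}\le2|b+W|+|f_\rho|1\{|U|\ge|f_\rho|/2\}.\tag{3}$$
Apply Proposition 2 with $a=1$. The event $\Omega^c$ costs at most $1/m$. On $\Omega$, the first term of (3) contributes at most $2\Delta+CN\log m/m$.

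For the second term, observe that
$$4wf_\lambda^2+|f_\rho|(f_c-f_\lambda)^2\le2|f_\rho|+4f_\lambda^2\le10|f_\rho|+8b^2 .$$
Therefore
$$V(g_x)\le\int K(x,\cdot)^2(10|f_\rho|+8b^2),\qquad\int g_x^2\,d\rho\le N+\int K(x,\cdot)^2b^2 .$$
Lemma 2 now gives
$$EU(x)^2\le\frac{180N}m\big(|f_\rho(x)|+\zeta(x)\big),$$
where
$$\zeta(x)=\frac1m+\frac1N\int K(x,x')^2\big(|f_\rho(x')-f_\rho(x)|+b(x')^2\big)\,d\rho_X(x').$$
If $|f_\rho(x)|\le\zeta(x)$, the second term of (3) is at most $\zeta(x)$. Otherwise its expectation is at most $1440N/m$ by Chebyshev's inequality. Finally, $\int\zeta\le1/m+\omega+\Delta^2$ and $\Delta^2\le\Delta$. ∎

We turn to the least squares risk. Extend the stationary chain to all integer times and put $\epsilon_k=y_k-f_\rho(x_k)$. Define
$$v(x)=E\Big[\epsilon_0^2+2\sum_{k\ge1}\epsilon_0\epsilon_k1\{x_k=x_0\}\ \Big|\ x_0=x\Big].$$
If $\rho_X$ has no atoms, the series converges absolutely, since
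$$P^k\big((x,y),\{x\}\times\{-1,1\}\big)\le\gamma\tau^k.\tag{4}$$

**Lemma 3.** *Let $\rho_X$ have no atoms. Every u.e.M.c. satisfies*
$$v\ge|f_\rho|(1-f_\rho^2)\qquad\rho_X\text{-almost everywhere}.$$
*The pairing chain attains equality. Independent sampling has $v=1-f_\rho^2$.*

**Proof.** Write $f=f_\rho(x)$. If $|f|=1$, then $v(x)=0$, so assume $|f|<1$. Let $\pi$ be the conditional law of the label at $x$. Let $Q_{yy'}$ be the probability that the chain started at $(x,y)$ returns to the input $x$ and has label $y'$ at its first return. By the strong Markov property,
$$\sum_{j\ge0}(Q^j)_{yy'}=\sum_{k\ge0}P^k\big((x,y),\{(x,y')\}\big).$$
This is finite by (4). Hence $Q$ has spectral radius below one, and $\det(I-Q)>0$.

The row sums of $Q$ are at most one. We claim that also $\pi Q\le\pi$ for almost every $x$. For a Borel set $B$, the integral $\int_B(\pi Q)_y$ is the probability that $x_0\in B$ and the first return has label $y$. Split this event by the return time $k$, and shift its $k$th part back by $k$ steps. The shifted event says that $z_0\in B\times\{y\}$ and that the previous occurrence of $x_0$ was at time $-k$. These events are disjoint, so $\int_B(\pi Q)_y\le\int_B\pi_y$. This proves the claim.

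List the less likely label first, and write
$$A=\operatorname{diag}(\pi)(I-Q)=\begin{pmatrix}a&-b\\-c&e\end{pmatrix}.$$
Then $0<a\le w(x)$ and $ae-bc>0$. The row sums give $b\le a$, and the claim gives $c\le a$. The vector with entries $\pi_y(y-f)$ equals $\pm\frac12(1-f^2)(1,-1)^T$. Since $(I-Q)^{-1}=A^{-1}\operatorname{diag}(\pi)$, we obtain
$$v(x)=\frac{(1-f^2)^2}2\cdot\frac{a+e-b-c}{ae-bc}-(1-f^2).\tag{5}$$
Now
$$\frac{a+e-b-c}{ae-bc}=\frac1a+\frac{(a-b)(a-c)}{a(ae-bc)}\ge\frac1{w(x)}=\frac2{1-|f|}.$$
Substitution in (5) gives $v(x)\ge|f|(1-f^2)$.

In the pairing chain, an input almost surely recurs only within a pair. Hence $v=(1-f^2)-2w(1-f^2)=|f|(1-f^2)$. Under independent sampling, almost surely no input recurs. ∎

If a chain never returns to an input with the opposite label, then $b=c=0$, and (5) gives $v\ge1-f_\rho^2$. This covers accept–reject chains with independent candidates and nonatomic inputs, the mechanism behind the sampler in [19].

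**Definition 2.** A sequence of hidden layers and parameters $\lambda>0$, indexed by $m$, is *localized* if
$$\Delta\to0,\qquad N\log^2m=o(m),\qquad\|\Sigma\|/\lambda\le m^{O(1)},$$
and
$$\iint K(x,x')^2\operatorname{dist}(x,x')^2=o(N).$$

**Theorem 3.** *Let $\rho_X$ have no atoms and let the hidden layers be localized. For every u.e.M.c. that does not depend on $m$,*
$$E\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2=\Delta^2+\frac1m\int G(x,x)v(x)\,d\rho_X+o\Big(\Delta^2+\frac Nm\Big).\tag{6}$$
*The middle term is at least $m^{-1}\int G(x,x)|f_\rho|(1-f_\rho^2)$, whatever the ergodicity constants are. If $\theta>0$, the pairing chain attains this value.*

**Proof.** Proposition 2, with $a$ large, gives $E\|W\|_\rho^2=o(N/m)$. Let $U_0=m^{-1}\sum_i\epsilon_iK(x_i,\cdot)$. By Lemma 1(a),
$$E\|U-U_0\|_\rho^2\le CN\Delta^2/m=o(N/m).$$
Since $EU_0=0$, (2) and the Cauchy–Schwarz inequality show that the left side of (6) equals $\Delta^2+E\|U_0\|_\rho^2+o(\Delta^2+N/m)$.

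Put
$$c_k=E[\epsilon_0\epsilon_kG(x_0,x_k)],\qquad c_k'=E[\epsilon_0\epsilon_kG(x_0,x_k)1\{x_k=x_0\}].$$
Then
$$mE\|U_0\|_\rho^2=c_0+2\sum_{k=1}^{m-1}\Big(1-\frac km\Big)c_k,\qquad\int G(x,x)v(x)=c_0+2\sum_{k\ge1}c_k'.$$
Lemma 1(a) and (4) give $|c_k|\le2N\sqrt{\gamma\tau^k}$ and $|c_k'|\le4N\gamma\tau^k$. By dominated convergence, it suffices to prove $c_k-c_k'=o(N)$ for each fixed $k$.

For $\delta>0$, let $\kappa(x)^2=\int_{\operatorname{dist}(x,u)\ge\delta}K(x,u)^2\,d\rho_X(u)$. Localization gives $\int\kappa=o(\sqrt N)$. If $\operatorname{dist}(x,x')\ge2\delta$, every $u$ is at distance at least $\delta$ from one of the two points. In that case $|G(x,x')|\le\sqrt N(\kappa(x)+\kappa(x'))$. Since $|G|\le N$ everywhere,
$$|c_k-c_k'|\le4N\operatorname{Prob}\{0<\operatorname{dist}(x_0,x_k)<2\delta\}+8\sqrt N\int\kappa .$$
Divide by $N$, let $m\to\infty$, and then let $\delta\to0$. This proves (6), and Lemma 3 gives the other assertions. ∎

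## 4. Evaluations for two activation functions

Let $X=[0,1)^d$ with the torus distance, and let $0<s\le1$. Let $\mathcal H_s$ be the class of distributions with uniform $\rho_X$ such that
$$|f_\rho(x)-f_\rho(x')|\le\operatorname{dist}(x,x')^s,\qquad\int|f_\rho|\ge\frac1{32}.$$
By Proposition 1, all their pairing chains are u.e.M.c. with $\gamma=2$ and $\tau=0.99$. The $\alpha_i$ are i.i.d. uniform on $X$. Expectations now include the nodes unless stated otherwise.

We first record two benchmarks. The i.i.d. one is the classical bound of [1,18], restricted to this class.

**Proposition 3.** *Every learner has worst-case expected excess misclassification risk over $\mathcal H_s$ at least $c\,m^{-s/(2s+d)}$ with i.i.d. samples, and at least $c\,m^{-s/(s+d)}$ with the pairing chain. Here $c>0$ depends only on $d$.*

**Proof.** Let $X_0$ be the half of $X$ whose first coordinate lies in $[0,1/2]$. Put $f_0=\frac12\operatorname{dist}(\cdot,X_0)$, so that $\int f_0=1/32$. For an even integer $1/h$, divide $X_0$ into $h^{-d}/2$ cubes $A_j$ of side $h$. Define
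$$\varphi_j=\tfrac14h^{s-1}\operatorname{dist}(\cdot,A_j^c),\qquad f_\sigma=f_0+\sum_j\sigma_j\varphi_j,\qquad\sigma_j=\pm1.\tag{7}$$
The two parts of $f_\sigma$ have disjoint supports up to boundaries, and Hölder constants at most $1/2$ and $1/4$. Hence $f_\sigma$ defines a member of $\mathcal H_s$. Moreover, $\varphi_j\le h^s/8$ and $\int\varphi_j=c_dh^{s+d}$.

The costs of a classifier on $A_j$ under the two values of $\sigma_j$ add up to $\int\varphi_j$. Suppose that changing any one $\sigma_j$ changes the law of the sample by at most $1/2$ in total variation. Averaging over $\sigma$ then gives an expected excess risk of at least $\frac14\sum_j\int\varphi_j\ge ch^s$.

For i.i.d. samples, the Kullback–Leibler divergence caused by such a change is at most $3m\int\varphi_j^2\le3mh^{2s+d}/64$. By Pinsker's inequality, $h\le m^{-1/(2s+d)}$ suffices.

For the pairing chain, the law of the block types and inputs depends only on $|f_\sigma|$, which does not depend on $\sigma$. The two paths can be coupled to agree until a singleton falls in $A_j$. This has probability at most $m\int\varphi_j\le mh^{s+d}/8$, so $h\le m^{-1/(s+d)}$ suffices. In both cases take the largest admissible $h$. ∎

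Consider first $d=1$ and the hard-limit activation $\phi(\alpha,x)=1\{x\ge\alpha\}$. The lower bound rests on the fact that no chain can reliably give an integer sum the sign of a small mean. The proof is in the Appendix.

**Lemma 4.** *Let $g:Z\to\{-1,0,1\}$, and let $S=\sum_{i\le m}g(z_i)$ along a u.e.M.c. If $-1/2\le ES\le0$, then $\operatorname{Prob}\{S\ge0\}\ge c$, where $c>0$ depends only on $\gamma,\tau$.*

**Theorem 4.** *Fix $\gamma\ge2$ and $0.99\le\tau<1$. Let $\mathcal U(\rho)$ be the set of all u.e.M.c. for $\rho$ with these constants. There are $c,C,m_0$, depending only on $\gamma,\tau$, such that ELM with hard-limit nodes satisfies*
$$c\Big(n^{-s}+\frac nm\Big)\le\sup_{\rho\in\mathcal H_s}\ \inf_{P\in\mathcal U(\rho)}E\operatorname{ex}(f_{\mathbf z,0})\le C\Big(n^{-s}+\frac nm\Big)$$
*for $m\ge m_0$ and $1\le n\le m/\log m$. The pairing chain attains the upper bound. The best rate over this range of $n$ is therefore $m^{-s/(s+1)}$.*

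**Proof.** The nodes cut $[0,1)$ into $n+1$ intervals, and all but the first are cells. The first interval has expected length $1/(n+1)$. On a cell $A$, the better sign costs nothing unless $f_\rho$ changes sign there, and then it costs at most $|A|^{1+s}$. By Jensen's inequality, summing over all intervals,
$$E\sum_A|A|^{1+s}\le\Big(E\sum_A|A|^2\Big)^s=\Big(\frac2{n+2}\Big)^s .$$
Theorem 1 gives the upper bound.

For the lower bound $cn^{-s}$, use (7) with $h=1/(16n)$ and alternating signs. There are $4n$ disjoint pairs of adjacent intervals $A_j$. On at least $3n$ of these pairs, every $f\in\mathcal M_n$ is almost everywhere constant. Each such pair costs $\int\varphi_j=h^{1+s}/16$, whatever the sample is.

It remains to prove the lower bound $cn/m$, for which we may assume $n\ge2$. Take $f_\rho=-\delta-f_0$ with $\delta=n/(2m)$, and fix $x\in[1/8,3/8]$. Consider the event that no node is within $1/(16n)$ of $x$, while each side of $x$ has a node within $1/(8n)$. Its probability is at least
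$$n(n-1)(16n)^{-2}\Big(1-\frac1{4n}\Big)^{n-2}\ge2^{-10}.$$
On this event the cell $A$ of $x$ lies in $[0,1/2]$, and $1/(8n)\le|A|\le1/(4n)$.

Condition on such nodes. The label sum $S=\sum_iy_i1_A(x_i)$ has mean $-m\delta|A|\in[-1/2,0]$. By Lemma 4, $S\ge0$ with probability at least $c$, for every $P\in\mathcal U(\rho)$. By Lemma 1(a) and Chebyshev's inequality, $A$ contains no sample with probability at most $C/(m|A|)\le C/\log m$.

For large $m$, therefore, $f_{\mathbf z,0}(x)\ge0$ with probability bounded below, although $f_\rho(x)=-\delta$. Integrating (1) over $[1/8,3/8]$ gives $E\operatorname{ex}(f_{\mathbf z,0})\ge c\delta$. ∎

For arbitrary $d$, put $\langle k\rangle=(1+|k|^2)^{1/2}$, $e_k(x)=e^{2\pi ik\cdot x}$ and $r=d+2$. We use the periodic radial (Matérn) activation
$$\phi(\alpha,x)=\psi(x-\alpha),\qquad\psi=\sum_{k\in\mathbb Z^d}\langle k\rangle^{-r}e_k .\tag{8}$$
Write $\|g\|_{H^1}^2=\sum_k\langle k\rangle^2|\hat g(k)|^2$. The next lemma is also proved in the Appendix.

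**Lemma 5.** *There are $C_0,C$, depending only on $d$, with the following property. Let $m\ge2$, $m^{-1/d}\le h\le1$, $n\ge C_0h^{-d}\log m$ and $\lambda=nh^{2r}$. With probability at least $1-m^{-2}$ over the nodes (8):*

*(i) $\|g-Tg\|_\rho\le Ch\|g\|_{H^1}$ for all $g\in H^1$;*

*(ii) $\sup_xK(x,x)\le Ch^{-d}$;*

*(iii) $\iint K(x,x')^2\operatorname{dist}(x,x')^2\le Ch^{2-d}$.*

**Theorem 5.** *Use the nodes (8), with $n=\lceil C_0h^{-d}\log m\rceil$ and $\lambda=nh^{2r}$.*

*(a) For $m\ge3$ and $h=(\log m/m)^{1/(s+d)}$, the pairing chain gives*
$$\sup_{\rho\in\mathcal H_s}E\operatorname{ex}(f_{\mathbf z,\lambda})\le C\Big(\frac{\log m}m\Big)^{s/(s+d)}\le C'\frac nm ,$$
*where the constants depend only on $s,d$.*

*(b) Let $h\to0$ with $h^{-d}\log^2m=o(m)$. Let $\rho\in\mathcal H_s$ satisfy $0<|f_\rho|<1$ on a set of positive measure. There is $c_\rho>0$ such that, for almost every draw of the nodes and every fixed u.e.M.c. $P$,*
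$$\liminf_{m\to\infty}\frac{E_P\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2}{E_{\mathrm{iid}}\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2}\ge c_\rho .$$
*Here the expectations are conditional on the nodes.*

**Proof.** Work on the event of Lemma 5, and take $N=Ch^{-d}$. Smoothing $f_\rho$ at scale $h$ gives a function $g$ with $\|f_\rho-g\|_\rho\le Ch^s$ and $\|g\|_{H^1}\le Ch^{s-1}$. Thus $\Delta\le Ch^s$ by (i). Hölder's inequality, (iii) and $\iint K^2\le N$ give $\omega\le Ch^s$.

In (a), $N\log^2m=o(m)$. For large $m$, Theorem 2 bounds the risk by $C(h^s+h^{-d}\log m/m)$, and the exceptional nodes add at most $m^{-2}$. Small $m$ are covered by enlarging $C$.

In (b), the Borel–Cantelli lemma shows that the event of Lemma 5 almost surely holds for all large $m$. Since $\|\Sigma\|/\lambda\le Ch^{-2r}\le m^{O(1)}$, the layers are localized. Choose $\delta>0$ such that $B=\{|f_\rho|(1-f_\rho^2)\ge\delta\}$ has positive measure. By (i), for small $h$ at least $c_Bh^{-d}$ frequencies satisfy $\|e_k-Te_k\|_\rho\le|B|^{1/2}/2$. Hence
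$$\int_BG(x,x)=\sum_k\|1_BTe_k\|_\rho^2\ge\tfrac14|B|\,c_Bh^{-d}.$$
By Theorem 3, the numerator is at least $(c_\rho-o(1))(\Delta^2+N/m)$, with $c_\rho$ independent of $P$. The denominator is at most $(1+o(1))(\Delta^2+N/m)$. ∎

By Proposition 3, the rate in (a) is optimal for the pairing chain up to the logarithm, and no learner can reach it with i.i.d. samples. By (b), the least squares risk has no corresponding gain. The improvement is thus lost if one passes through the comparison inequality, as in [19].

## 5. Conclusion

A chain satisfying a two-step Doeblin condition can improve the classification rate of ELM from $\sqrt{n\log m/m}$ to $n/m$ for the hidden layers studied here. For unregularized hard-limit nodes and $n\le m/\log m$, no chain with fixed ergodicity constants does better in order. For the least squares risk, with nonatomic inputs and localized layers, the best fixed chain multiplies the noise variance by exactly $|f_\rho|$. We have not proved a classification lower bound over all chains for the radial nodes, and we do not know whether the logarithm in Theorem 5(a) is needed.

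## Appendix

**Proof of Lemma 4.** Put $\bar g=g-\int g\,d\rho$ and $\bar S=S-ES$. Since $S$ is an integer, $\bar S>-1/2$ implies $S\ge0$. If $E\bar S^2\le1/8$, Chebyshev's inequality gives the result. Assume from now on that $E\bar S^2>1/8$.

The function $u=\sum_{k\ge0}P^k\bar g$ is bounded by $C$ and satisfies $u-Pu=\bar g$. Let
$$\xi_i=u(z_{i+1})-Pu(z_i),\qquad M=\sum_{i\le m}\xi_i .$$
The $\xi_i$ are bounded martingale differences, and $|\bar S-M|\le C$. The chain of pairs $(z_i,z_{i+1})$ is uniformly ergodic with constants depending only on $\gamma,\tau$. Applying Lemma 1(a) to it gives
$$\operatorname{Var}\sum_i\xi_i^2\le CmE\xi_1^4\le CEM^2 .$$
By Burkholder's inequality,
$$EM^4\le CE\Big(\sum_i\xi_i^2\Big)^2\le C\big((EM^2)^2+EM^2\big).$$
It follows that $E\bar S^4\le C((E\bar S^2)^2+1)\le C(E\bar S^2)^2$.

Finally, Hölder's inequality gives $(E\bar S^2)^3\le(E|\bar S|)^2E\bar S^4$. Since $\bar S$ is centered, also $(E|\bar S|)^2=4(E\bar S_+)^2\le4E\bar S^2\operatorname{Prob}\{\bar S>0\}$. Hence
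$$\operatorname{Prob}\{\bar S>0\}\ge\frac{(E\bar S^2)^2}{4E\bar S^4}\ge c .\qquad∎$$

**Proof of Lemma 5.** Let $\psi_\alpha=\psi(\cdot-\alpha)$, $\mu=h^{2r}$ and $L_n=n^{-1}\sum_i\psi_{\alpha_i}\otimes\psi_{\alpha_i}$. Then $T=L_n(L_n+\mu)^{-1}$. The operator $L=EL_n$ satisfies $Le_k=\langle k\rangle^{-2r}e_k$.

(i) We use the leverage argument of [2]. For every $\alpha$,
$$\|(L+\mu)^{-1/2}\psi_\alpha\|_\rho^2=\sum_k\big(1+(h\langle k\rangle)^{2r}\big)^{-1}\le Ch^{-d}.$$
For large $C_0$, Lemma 1(b) shows that $L_n+\mu\succeq\frac12(L+\mu)$ with probability at least $1-m^{-2}/2$. On this event,
$$(I-T)^2\preceq I-T=\mu(L_n+\mu)^{-1}\preceq2\mu(L+\mu)^{-1}.$$
The eigenvalue of the last operator at $e_k$ is at most $2\min\{1,(h\langle k\rangle)^{2r}\}\le2h^2\langle k\rangle^2$. This proves (i).

(ii) Let $\tilde\psi$ be the part of $\psi$ with frequencies $|k|>1/h$. Then $\|\tilde\psi\|_\rho^2\le Ch^{2r-d}$, $\|\tilde\psi\|_\infty^2\le Ch^{2r-2d}$, and $\tilde\psi$ is $C$-Lipschitz. For fixed $x$, Chernoff's inequality gives
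$$\sum_i\tilde\psi(x-\alpha_i)^2\le Cnh^{2r-d}=C\lambda h^{-d}\tag{9}$$
with failure probability at most $e^{-nh^d/3}$. Take a union bound over a net of mesh $h^r$, which has at most $Cm^r$ points, and use the Lipschitz bound. For large $C_0$, (9) then holds for all $x$ with probability at least $1-m^{-2}/2$.

Let $f=\beta^T\Phi$. Its part with frequencies $|k|\le1/h$ is bounded by $Ch^{-d/2}\|f\|_\rho$. The remaining part is $\sum_i\beta_i\tilde\psi(x-\alpha_i)$. By (9) and the Cauchy–Schwarz inequality,
$$f(x)^2\le Ch^{-d}\big(\|f\|_\rho^2+\lambda|\beta|^2\big)=Ch^{-d}\beta^T(\Sigma+\lambda)\beta .$$
Taking $\beta=(\Sigma+\lambda)^{-1}\Phi(x)$ proves (ii).

(iii) Let $j$ be a coordinate unit vector. Let $M$ be multiplication by $e_j$, and let $B$ be the Fourier multiplier with symbol $\langle k\rangle^r/\langle k-j\rangle^r$. Then $M\psi_\alpha=e_j(\alpha)B\psi_\alpha$. The operator $L'=ML_nM^*$ therefore equals $BL_nB$, and
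$$L'-L_n=(I-B^{-1})L'+L_n(B-I).$$
Put $T'=MTM^*=L'(L'+\mu)^{-1}$. The resolvent identity gives
$$T'-T=(I-T)(I-B^{-1})T'+T(B-I)(I-T').$$
Both $I-B^{-1}$ and $M^*(B-I)M$ are Fourier multipliers with real symbols of size $O(1/\langle k\rangle)$. By (i), and by taking adjoints,
$$\|(I-T)(I-B^{-1})\|\le Ch,\qquad\|(B-I)(I-T')\|\le Ch .$$
In the Hilbert–Schmidt norm, (ii) gives $\|T'\|_{HS}^2=\|T\|_{HS}^2\le Ch^{-d}$. Hence
$$\iint K(x,x')^2\,|e_j(x-x')-1|^2=\|T'-T\|_{HS}^2\le Ch^{2-d}.$$
Summing over the $d$ coordinate vectors proves (iii). ∎
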